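# The Exact Mistake Bound of Distributed Ensembles That Learn Their Local Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several learners observe different data streams about a common label. Each owns a large pool of local classifiers and can broadcast only short messages. Their benchmark is the best choice, in hindsight, of one classifier per learner, combined by an aggregation rule $F$. For every $F$ we determine the minimax number of mistakes, including its leading constant. The answer is a single-letter formula in the mutual informations between the label and the individual local predictions. It is attained with messages whose length depends on neither the pools nor the horizon, and no interactive protocol with subpolynomial bandwidth does better. The formula extends to concept drift and to arbitrary inference networks. It leads to a classification of all aggregation rules. Decision lists can be learned with logarithmically many mistakes from one-bit messages. The other weighted majority rules need more than one bit, but a constant number suffices. Every remaining rule needs messages almost as long as the observations.

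**Index Terms.** Online learning, distributed learning, ensemble of classifiers, communication complexity, mutual information, concept drift.

## 1 Introduction

Hospitals, cameras and routers often hold different measurements of the same event and cannot pool them. Canzian, Zhang and van der Schaar [1] proposed an online ensemble for this situation. Each of $K$ learners classifies its own stream and broadcasts one bit, and the bits are combined by an adaptive weighted majority rule.

The analysis in [1] takes the local predictions as given. A complete system must also learn them, and the local classifier that serves the ensemble best need not be the one that is most accurate alone. Suppose that learner $i$ chooses among $H_i$ classifiers, and that some joint choice, aggregated by a rule $F$, makes at most $L$ mistakes. A central learner could treat each joint choice as an expert and make $O(L+\sum_i\ln H_i)$ mistakes [2], but it would need to receive $H_i$ bits from learner $i$ in every slot. We ask what can be achieved with short messages.

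We prove that, for fixed $F$ and growing pools, the optimal number of mistakes is

$$(1+o(1))\,\inf\Big\{\rho L+\sum_{i=1}^K\lambda_i\ln H_i\Big\}.$$

The infimum is over the nonnegative coefficients for which

$$\min_y P(Y=y)\;\le\;\rho\,P\big(F(\mathbf S)\ne Y\big)+\sum_{i=1}^K\lambda_i\,I(S_i;Y)\tag{1}$$

holds for every distribution $P$ of a label $Y$ and $K$ votes $\mathbf S=(S_1,\dots,S_K)$. The main results are the following.

**OPT: Exact optimality.** An algorithm that we call Distributed Posterior Weighting (DPW) comes within a factor $1+\epsilon$ of this value, using a constant number of bits per learner and slot. With pools of size $H$, protocols that use $H^{o(1)}$ bits, interaction and unlimited computation do no better.

**RUL: Learnable rules.** The value is finite exactly when $F$ is a weighted majority rule. The smallest coefficient of $L$ is then $(W+1)/2$, where $W$ is the total weight of $F$. Any smaller coefficient costs $\Omega(H/B)$ additional mistakes with $B$-bit messages.

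**BIT: One-bit messages.** With the one-bit exchange of [1], logarithmically many mistakes are possible exactly when $F$ is a decision list. Even the majority of three learners requires $\Omega(H)$ mistakes.

**NET: Networks and drift.** A formula of the same kind holds when the prediction must be computed by a prescribed network, such as a chain or a tree. Under concept drift, the optimal cost is paid once per concept.

Section 2 discusses earlier work, and Section 3 gives the model and the algorithm. Section 4 states the matching bounds and Section 5 extends them. Section 6 evaluates them for specific rules, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Related Works

For a single learner, Littlestone and Warmuth [2] proved bounds of the form $\rho L+\lambda\ln H$, and Vovk [3] characterized the achievable pairs $(\rho,\lambda)$. Our main theorem is a distributed counterpart of that characterization. Winnow and exponentiated gradient [4], [5] learn weighted combinations with logarithmic dependence on the pools, and their computation can be split among learners, as in Section 5.3. These analyses give upper bounds for linear rules. They do not determine what general protocols can achieve.

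Nguyen, Wainwright and Jordan [6] train local quantizers and a fusion rule jointly from a sample. The closest recent work is by Collina et al. [7]. Their parties hold different features and exchange predictions, also on adversarial sequences, and they compete with a joint class under a weak learning condition. Kearns, Roth and Ryu [8] and Bateni et al. [9] study learners that train one after another along a directed acyclic graph. In the distributed experts problem [10], the experts are common to all servers and their losses are split among them. Our benchmark is instead a product of private pools.

Communication lower bounds are known for estimating correlations from vertically split data [11], [12] and for detecting them in horizontally split data [13]. Set disjointness has been used for coresets in vertical federated learning [14]. To our knowledge, no earlier work determines the minimax mistake bound studied here or classifies the learnable rules. Table 1 summarizes the comparison.

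**Table 1. Comparison with earlier work.**

| | Separate streams | Local classifiers learned | Adversarial streams | Exact constants |
|---|:-:|:-:|:-:|:-:|
| [2], [3] | | X | X | X |
| [1] | X | | X | |
| [6], [8], [9] | X | X | | |
| [7] | X | X | X | |
| this paper | X | X | X | X |

Several ingredients are borrowed. Turning an information inequality into a weight update by minimax duality is in the spirit of Lattimore and György [15]. Weight sharing is due to Herbster and Warmuth [16]. Our lower bound combines multiparty disjointness [17], [18] with a covering argument in the style of Wyner [19], carried out by rejection sampling as in [20]. The convex-hull criterion for threshold functions is classical [21], and the characterization of decision lists in Appendix F is that of Eiter, Ibaraki and Makino [22]. The ratio $(W+1)/2$ is the one given by the hinge loss, whose optimality among convex surrogates is studied in [23].

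## 3 Distributed Learning Framework and the Proposed Algorithm

There are $K\ge2$ learners. Learner $i$ owns a pool $\mathcal H_i$ of $H_i$ binary classifiers. In slot $n$ it observes an instance $\mathbf x_i^{(n)}$. As in prediction with expert advice, the outputs of the classifiers are arbitrary, so we identify $\mathbf x_i^{(n)}$ with the vector $(h(\mathbf x_i^{(n)}))_{h\in\mathcal H_i}\in\{-1,1\}^{H_i}$. The learners communicate, issue a common prediction, and then observe the label $y^{(n)}\in\{-1,1\}$. A *stream* $\mathbf D$ is a finite sequence of such labeled instances, fixed in advance.

Fix a nonconstant *aggregation rule* $F:\{-1,1\}^K\to\{-1,1\}$. The benchmark is

$$L_F(\mathbf D)\triangleq\min_{h_1\in\mathcal H_1,\dots,h_K\in\mathcal H_K}\ \sum_n\mathbb 1\Big\{F\big(h_1(\mathbf x_1^{(n)}),\dots,h_K(\mathbf x_K^{(n)})\big)\ne y^{(n)}\Big\}.$$

In a *$B$-bit protocol*, with $B\ge1$, each learner broadcasts at most $B$ bits per slot. It may do so interactively, before or after the label. Memory and computation are unlimited, and random coins are shared. The next speaker and the prediction are determined by the messages, the labels revealed so far, and the coins. We write $M(\mathbf D)$ for the expected number of mistakes.

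A *test distribution* $P$ is a distribution of $(\mathbf S,Y)$ on $\{-1,1\}^K\times\{-1,1\}$. With information measured in nats, let

$$v(P)\triangleq\min_yP(Y=y),\qquad \eta(P)\triangleq P(F(\mathbf S)\ne Y),\qquad I_i(P)\triangleq I(S_i;Y).$$

A pair $(\rho,\boldsymbol\lambda)\in[0,\infty]\times[0,\infty)^K$ is *admissible* if $v(P)\le\rho\,\eta(P)+\sum_i\lambda_iI_i(P)$ for every $P$, which is condition (1). We use the convention $\infty\cdot0=0$ and put $\Lambda\triangleq\sum_i\lambda_i$. Since $F$ is nonconstant, admissibility implies $\Lambda>0$.

Let $\ell(p,1)\triangleq1-p$ and $\ell(p,-1)\triangleq p$. This is the probability of a mistake when $1$ is predicted with probability $p$.

**Lemma 1.** *Let $(\rho,\boldsymbol\lambda)$ be admissible, let $\delta>0$, and let $q_1,\dots,q_K$ be positive distributions on $\{-1,1\}$. There are $p\in[0,1]$ and positive conditional distributions $\varphi_i(\cdot|y)$ on $\{-1,1\}$ such that, for all $\mathbf s$ and $y$,*

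$$\ell(p,y)\le\rho\,\mathbb 1\{F(\mathbf s)\ne y\}+\sum_i\lambda_i\ln\frac{\varphi_i(s_i|y)}{q_i(s_i)}+\frac\delta2.\tag{2}$$

*Proof.* See Appendix A. ∎

DPW takes an admissible pair and a number $\delta\in(0,1/2)$, and sets $Q\triangleq\lceil6\Lambda/\delta\rceil$. To each message $u\in\{0,\dots,Q\}$ we associate the distribution

$$q_u(1)\triangleq\frac{u+1}{Q+2},\qquad q_u(-1)\triangleq\frac{Q-u+1}{Q+2}.$$

For every message vector $(u_1,\dots,u_K)$, the learners agree beforehand on one solution of (2) for $q_{u_1},\dots,q_{u_K}$.

**Algorithm 1: Distributed Posterior Weighting (DPW).** Learner $i$ maintains a distribution $\pi_i$ on $\mathcal H_i$, initially uniform. Each slot proceeds as follows.

1. **Observation.** Learner $i$ computes $a_i=\pi_i\{h:h(\mathbf x_i)=1\}$.
2. **Exchange.** It broadcasts $u_i=\lfloor Qa_i\rfloor$. All learners look up $(p,\varphi_1,\dots,\varphi_K)$.
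3. **Prediction.** The prediction is $1$ with probability $(p-\delta)/(1-2\delta)$, clipped to $[0,1]$.
4. **Feedback.** The label $y$ is revealed.
5. **Update.** If $\ell(p,y)>\delta$, learner $i$ multiplies each $\pi_i(h)$ by $\varphi_i(h(\mathbf x_i)|y)/q_{u_i}(h(\mathbf x_i))$ and normalizes. It then replaces $\pi_i(h)$ by $(Q\pi_i(h)+1/H_i)/(Q+1)$.

The messages have $\lceil\log_2(Q+1)\rceil$ bits. Learner $i$ performs $O(H_i)$ operations and one lookup per slot. The table can be exponentially large in $K$, but it does not depend on the pools or on the stream.

## 4 Performance of DPW

We first prove an upper bound for DPW and a lower bound for all protocols, and show that they coincide. We then identify the rules for which the common value is finite, and finally treat concept drift.

### 4.1 Definitions

The minimax number of mistakes is

$$M_F^*(L,\mathbf H,B)\triangleq\inf_{B\text{-bit protocols}}\ \ \sup_{\mathbf D:\,L_F(\mathbf D)\le L}M(\mathbf D),$$

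where streams may have any length. For $\beta\ge0$ and $\mathbf r\in(0,\infty)^K$, let

$$V_F(\beta,\mathbf r)\triangleq\inf\Big\{\rho\beta+\sum_i\lambda_ir_i:\ (\rho,\boldsymbol\lambda)\text{ admissible}\Big\},$$

with $\inf\emptyset=\infty$. We write $\kappa(F)\triangleq V_F(0,(1,\dots,1))$.

The *weight* of $F$ is

$$W(F)\triangleq\min\Big\{\sum_{i=0}^K|w_i|:\ F(\mathbf s)\Big(w_0+\sum_{i=1}^Kw_is_i\Big)\ge1\ \text{ for all }\mathbf s\Big\}.$$

It is at least $1$, and it is finite exactly when $F$ is a weighted majority rule.

We state the lower bound in the generality needed in Section 5. An *architecture* $\Pi$ specifies, for all nonempty finite sets $\mathcal U_1,\dots,\mathcal U_K$, a nonempty family of functions $\prod_i\mathcal U_i\to\{-1,1\}$. It must be closed under local preprocessing: if $g\in\Pi$, then $g(\psi_1(\cdot),\dots,\psi_K(\cdot))\in\Pi$ for all maps $\psi_i$. The functions computable on a given network with given link capacities are an example. A protocol *respects* $\Pi$ if, once the coins and all earlier instances and labels are fixed, its prediction is a function in $\Pi$ of the current instances. Every protocol respects the architecture $\Pi_{\rm all}$ of all functions.

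An *extended test distribution* is a distribution $P$ of $(\mathbf U,\mathbf S,Y)$, where $\mathbf U=(U_1,\dots,U_K)$ takes finitely many values. One may think of $U_i$ as side information of learner $i$. We keep the definition of $\eta(P)$ and put

$$v(P)\triangleq\min_{g\in\Pi}P(g(\mathbf U)\ne Y),\qquad I_i(P)\triangleq I(S_i;\mathbf U,Y\mid U_i).$$

For $\Pi_{\rm all}$ and constant $\mathbf U$, these are the quantities of Section 3.

### 4.2 Matching Bounds on the Number of Mistakes

**Lemma 2.** *On every segment $\mathbf D'$ of consecutive slots of every stream, the expected number of mistakes of DPW is at most*

$$\frac1{1-2\delta}\Big(\rho\,L_F(\mathbf D')+\sum_i\lambda_i\ln\big((Q+1)H_i\big)\Big).$$

*Proof.* See Appendix A. ∎

**Lemma 3.** *Fix $F$, an architecture $\Pi$, an extended test distribution $P$, and $\tau\in(0,1)$. There are $c>0$ and $N_0$ with the following property. For $N\ge N_0$, let*

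$$T_i\triangleq\begin{cases}\lceil e^{N(I_i(P)+\tau)}\rceil&\text{if }I_i(P)>0,\\1&\text{if }I_i(P)=0.\end{cases}$$

*If $BN\le c\min_iH_i/T_i$, then every $B$-bit protocol that respects $\Pi$ has a stream $\mathbf D$ of length $N$ with*

$$L_F(\mathbf D)\le(1+\tau)N\eta(P)\qquad\text{and}\qquad M(\mathbf D)\ge N(v(P)-\tau).$$

*Proof.* See Appendix B. ∎

**Remark 1.** While $NI_i(P)$ is well below $\ln H_i$, a pool of random classifiers contains many that look, to learner $i$, just like the correct one. Finding the candidates that fit together across learners is then a set intersection problem.

Combining the two lemmas gives the main result.

**Theorem 1.** *Fix $F$, $\beta\ge0$ and $\mathbf r\in(0,\infty)^K$. Let $t\to\infty$ with $\ln H_i=(r_i+o(1))t$. If $B\to\infty$ and $\ln B=o(t)$, then*

$$\lim_{t\to\infty}\frac{M_F^*(\beta t,\mathbf H,B)}t=V_F(\beta,\mathbf r).$$

*If only $\ln B\le(b+o(1))t$ is assumed, with $0\le b<\min_ir_i$, then the lower limit is at least $V_F(\beta,(r_1-b,\dots,r_K-b))$.*

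*Proof.* See Appendix C. ∎

**Remark 2.** Suppose that all pools have size $H$ and some joint choice is perfect. If $\kappa(F)<\infty$, the optimal number of mistakes is $(\kappa(F)+o(1))\ln H$, whether $B$ grows arbitrarily slowly or is as large as $H^{o(1)}$. Even $B=\sqrt H$ saves at most a factor of two.

The next theorem describes when admissible pairs exist. Let $\rho^*\triangleq(W(F)+1)/2$ and $H\triangleq\min_iH_i$.

**Theorem 2.**

*(a) Let $W=W(F)$ be finite and attained by $\mathbf w$. For every $\epsilon\in(0,1)$, the following pair is admissible:*

$$\rho=\frac{\rho^*}{1-\epsilon},\qquad\lambda_i=\frac{W|w_i|}{4\epsilon(1-\epsilon)}.$$

*Moreover, $(W+1)/(4\ln2)\le\kappa(F)\le W^2$.*

*(b) For every $F$ and every $0\le\rho<\rho^*$ there is $c>0$ such that, when $H/B$ is large enough, every $B$-bit protocol has a stream with*

$$M(\mathbf D)\ge\rho\,L_F(\mathbf D)+cH/B.$$

*If $F$ is not a weighted majority rule, then no pair is admissible, and this stream can be chosen with $L_F(\mathbf D)=0$.*

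*Proof.* See Appendix D. ∎

**Remark 3.** There is thus a sharp transition at $\rho^*$. Above it, the additive cost is logarithmic in the pools. Below it, the cost is at least linear in $H/B$. For a rule that is not a weighted majority, $O(\ln H)$ mistakes require $\Omega(H/\ln H)$ bits per slot, which is nearly the whole observation when the pools are equal.

### 4.3 Bound in the Presence of Concept Drifts

Suppose that the stream consists of $d+1$ consecutive segments of unknown lengths. Each segment has $L_F\le\beta t$, with its own choice of local classifiers. Let $M^*_{F,d}$ be the minimax number of mistakes over such streams.

**Theorem 3.** *Under the assumptions of the first part of Theorem 1, $M^*_{F,d}/((d+1)t)\to V_F(\beta,\mathbf r)$, uniformly in $d$.*

*Proof.* For the upper bound, apply Lemma 2 to each segment. DPW needs neither $d$ nor the drift times.

For the lower bound, the continuation of a protocol after a fixed prefix is again a $B$-bit protocol, because every learner can simulate that prefix alone from the shared coins. Choosing the segments one after another gives $M^*_{F,d}\ge(d+1)M_F^*(\beta t,\mathbf H,B)$. Now apply Theorem 1. ∎

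## 5 Extended DPW

We now restrict the way in which the prediction is computed, and then drop the assumption that $F$ is known.

### 5.1 Arbitrary Networks

A system may have to predict quickly through a chain or tree of narrow links, while training messages can wait until the label arrives. Let $\Pi$ be the architecture available for prediction. Call a pair *$\Pi$-admissible* if $v(P)\le\rho\,\eta(P)+\sum_i\lambda_iI_i(P)$ for every extended test distribution. Define $V_{F,\Pi}$ like $V_F$, using these pairs.

**Theorem 4.** *Fix $F$, $\Pi$, $\beta\ge0$ and $\mathbf r\in(0,\infty)^K$. Let $t\to\infty$ with*

$$\ln H_i=(r_i+o(1))t,\qquad N/t\to\infty,\qquad B\ge\lceil\log_2(N+1)\rceil,\qquad\ln B=o(t).$$

*Consider $B$-bit protocols that respect $\Pi$, and streams of length at most $N$ with $L_F\le\beta t$. The minimax number of mistakes, divided by $t$, tends to $V_{F,\Pi}(\beta,\mathbf r)$.*

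*Proof.* See Appendix E. ∎

**Remark 4.** The optimal protocol evaluates one function of $\Pi$ to predict. All its other messages can be sent after the label.

### 5.2 One-Bit Messages

In a *one-bit protocol*, as in [1], the learners simultaneously broadcast one bit each. The prediction depends only on these bits, the public history and the coins. Such a protocol respects the architecture $\Pi_1$ of functions $G(\psi_1(u_1),\dots,\psi_K(u_K))$ with binary-valued $\psi_i$.

A *decision list* inspects the votes in a fixed order. It stops with a prescribed output at the first vote that takes its prescribed value, and has a default output if there is none. Every decision list is a weighted majority rule.

**Theorem 5.**

*(a) If $F$ is a decision list, a deterministic one-bit protocol makes at most $6\cdot8^K\big(L_F(\mathbf D)+\sum_i\ln H_i\big)$ mistakes on every stream.*

*(b) Otherwise there is $c>0$ such that, when $H/B$ is large enough, every $B$-bit protocol that respects $\Pi_1$ has a stream with $L_F(\mathbf D)=0$ and $M(\mathbf D)\ge cH/B$. In particular, one-bit protocols make $\Omega(H)$ mistakes.*

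*Proof.* See Appendix F. ∎

Theorems 2 and 5 give the classification in Table 2.

**Table 2. Mistakes for fixed $F$, pools of size $H$, and $L_F=0$.**

| Rule | One-bit protocols | $B$ bits, $B$ a large enough constant |
|---|:-:|:-:|
| Decision list | $\Theta(\ln H)$ | $\Theta(\ln H)$ |
| Other weighted majority rule | $\Omega(H)$ | $\Theta(\ln H)$ |
| Any other rule | $\Omega(H)$ | $\Omega(H)$ |

### 5.3 Unknown Aggregation Rule

In [1] the aggregation weights are learned. This can be done together with the local classifiers.

**Theorem 6.**

*(a) Let $\mathcal F$ be a family of nonconstant rules. If streams are only promised to satisfy $\min_{F\in\mathcal F}L_F\le\beta t$, the limit in Theorem 1 becomes $\max_{F\in\mathcal F}V_F(\beta,\mathbf r)$.*

*(b) For $W\ge1$ and $\delta\in(0,1)$ there is a protocol with $\log_2(KW/\delta)+O(1)$ bits and $O(H_i+K)$ operations per learner and slot such that, on every stream,*

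$$(1-\delta)M(\mathbf D)\le\frac{W+1}2\min_{F:\,W(F)\le W}L_F(\mathbf D)+\frac{KW^2}{2\delta}\sum_i\ln(2H_i+2).$$

*Proof.* See Appendix G. ∎

**Remark 5.** Part (b) is a standard exponentiated gradient analysis and needs no table. By Theorem 2, its coefficient $(W+1)/2$ cannot be improved while keeping a logarithmic additive term and short messages, whenever some rule has weight exactly $W$.

## 6 Examples

We take pools of equal size $H$ and $L_F=0$. A central learner then makes at most $K\log_2H$ mistakes for every $F$, by halving [4].

**E1: Simple majority.** Let $K$ be odd. Let $C_K$ be the capacity, in nats, of the binary symmetric channel with crossover probability $\frac12-\frac1{2K}$. Then

$$\kappa(F)=\frac1{2C_K}.$$

This is about $8.83$ for $K=3$, and it is asymptotic to $K^2$.

For the lower bound, take $Y$ uniform and $\mathbf S$ uniform subject to $\sum_iS_i=Y$. Then $v=1/2$, $\eta=0$ and $I_i=C_K$, so admissibility forces $\Lambda\ge1/(2C_K)$.

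For the upper bound, take any $P$ with $\eta=0$ and $v>0$, and an independent uniform index $J$. The means $\mu_\pm=E[S_J|Y=\pm1]$ satisfy $\mu_+\ge1/K$ and $\mu_-\le-1/K$. The affine map that sends $\mu_\pm$ to $\pm1/K$ maps $[-1,1]$ into itself. Hence the binary symmetric channel above can be simulated from $S_J$. Its mutual information is concave in $P(Y=1)$, vanishes at $0$ and $1$, and equals $C_K$ at $1/2$. Therefore

$$\frac1K\sum_iI_i=I(S_J;Y|J)\ge I(S_J;Y)\ge2vC_K,$$

and the pair $\rho=\infty$, $\lambda_i=1/(2KC_K)$ is admissible. Keeping the data local thus costs a factor of order $K$ over the halving bound.

**E2: Large weights.** For $K$ a power of two, Håstad [24] constructed weighted majority rules all of whose integer representations have a weight of magnitude at least $K^{K/2-o(K)}$. Multiplying a real representation with margin $1$ by $K+1$ and rounding gives an integer one. So $W(F)\ge K^{K/2-o(K)}$, and by Theorem 2 the same bound holds for $\kappa(F)$ and $\rho^*$.

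**Remark 6.** These rules also show that [1, Lemma 1] does not hold as stated. It would limit the perceptron update to $K(K+1)$ mistakes when a static rule is perfect. Cycling through $\{-1,1\}^K$ would then give every weighted majority rule integer weights of size $O(K^2)$. We use no bound from [1].

**E3: A two-level hierarchy.** Let $F=(s_1\wedge s_2)\vee(s_3\wedge s_4)$, with $1$ meaning true. The positive points $\pm(1,1,-1,-1)$ and the negative points $\pm(1,-1,1,-1)$ have the same mean, so $W(F)=\infty$. Each gate is a decision list, yet the hierarchy forces $\Omega(H/B)$ mistakes.

## 7 Conclusion

When distributed learners must choose their local classifiers jointly, inequality (1) determines their optimal number of mistakes. It explains the role of weighted majority rules: they are the only rules that can be learned with short messages. It also shows that hard votes suffice only for decision lists.

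The exact results concern a fixed number of learners, growing pools and worst-case streams. For bandwidth $H^b$ with $0<b<1$, Theorem 1 gives a lower bound, and the exact constant remains open.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Define

$$G_{\mathbf s,y}(p,\varphi)=\ell(p,y)-\rho\,\mathbb 1\{F(\mathbf s)\ne y\}-\sum_i\lambda_i\ln\frac{\varphi_i(s_i|y)}{q_i(s_i)}.$$

If $\rho=\infty$, consider only the pairs with $F(\mathbf s)=y$, since (2) is trivial for the others. Each $G_{\mathbf s,y}$ is finite, continuous and convex on the convex set of allowed $(p,\varphi)$. The distributions $P$ of $(\mathbf s,y)$ form a compact simplex. Sion's minimax theorem [25] gives

$$\inf_{p,\varphi}\max_{\mathbf s,y}G_{\mathbf s,y}=\max_P\inf_{p,\varphi}E_PG_{\mathbf S,Y}.$$

For fixed $P$ we have $\min_pE\,\ell(p,Y)=v(P)$. Letting $\varphi_i$ approach the conditional law of $S_i$ given $Y$, we get

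$$\sup_{\varphi_i}E\ln\frac{\varphi_i(S_i|Y)}{q_i(S_i)}=I_i(P)+D(P_{S_i}\|q_i)\ge I_i(P).$$

By admissibility the minimax value is at most $0$. Some $(p,\varphi)$ therefore has $\max G\le\delta/2$. ∎

*Proof of Lemma 2.* The rounding in step 2 ensures

$$a_i\le(1+2/Q)\,q_{u_i}(1),\qquad1-a_i\le(1+2/Q)\,q_{u_i}(-1).$$

Since $\varphi_i(\cdot|y)$ sums to one, the normalizing constant in step 5 is at most $1+2/Q$. The sharing step retains at least a fraction $Q/(Q+1)$ of each weight.

Let $h_1,\dots,h_K$ be optimal for the segment, and put $\Phi=\sum_i\lambda_i\ln\pi_i(h_i)$ and $s_i=h_i(\mathbf x_i)$. In a slot with an update, $\Phi$ changes by

$$\Delta\Phi\ge\sum_i\lambda_i\ln\frac{\varphi_i(s_i|y)}{q_{u_i}(s_i)}-\frac{3\Lambda}Q.$$

As $3\Lambda/Q\le\delta/2$, inequality (2) yields

$$\ell(p,y)-\delta\le\rho\,\mathbb 1\{F(\mathbf s)\ne y\}+\Delta\Phi.$$

By step 3, the probability of a mistake in such a slot is at most $(\ell(p,y)-\delta)/(1-2\delta)$. In any other slot it is zero and $\Phi$ does not change. Sum over the segment, and use that $1/((Q+1)H_i)\le\pi_i(h_i)\le1$ at all times. ∎

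## Appendix B: Proof of Lemma 3

We use the following theorem [17], [18]. Suppose that $K\ge2$ players hold sets $A_1,\dots,A_K\subseteq\{1,\dots,m\}$. The sets are promised either to be pairwise disjoint, or to share exactly one element and be otherwise pairwise disjoint. Any broadcast protocol with shared coins that distinguishes the two cases with error at most $1/3$ uses $\Omega(m/K)$ bits. We need only the bound $c_Km$, for some $c_K>0$.

Write $v,\eta,I_i$ for the quantities of $P$. We may assume $v>\tau$, since otherwise any stream with $L_F=0$ will do.

**Step 1: hiding a classifier in a list.** Let $\mathbf Z=(\mathbf U^{(n)},Y^{(n)})_{n\le N}$ be i.i.d. according to $P$. A *column* $\sigma\in\{-1,1\}^N$ records the outputs of one classifier over time. Given $\mathbf Z$, consider two laws on columns:

$$\mu_i(\sigma)=\prod_nP\big(S_i=\sigma_n\mid\mathbf U^{(n)},Y^{(n)}\big),\qquad\nu_i(\sigma)=\prod_nP\big(S_i=\sigma_n\mid U_i^{(n)}\big).$$

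We claim that, for each $\mathbf Z$, a column $\sigma\sim\mu_i$ can be coupled with a list $C\sim\nu_i^{\otimes T_i}$ so that $\Pr[\sigma\in C]\to1$ as $N\to\infty$. The probability here is averaged over $\mathbf Z$, but both conditional marginals are exact.

If $I_i=0$, then $\mu_i=\nu_i$ and we take $C=(\sigma)$.

Otherwise let $\Gamma=e^{N(I_i+\tau/2)}$ and $\mu'=\min(\mu_i,\Gamma\nu_i)$, and let $z$ be the total mass of $\mu'$. Draw $C$, and mark each entry $\sigma'$ independently with probability $\mu'(\sigma')/(\Gamma\nu_i(\sigma'))$. Each entry is marked with overall probability $z/\Gamma$, and the first marked entry has law $\mu'/z$. If there is a marked entry, then with probability $z$ let $\sigma$ be the first one. This assigns to $\sigma$ the sub-probability measure

$$\big(1-(1-z/\Gamma)^{T_i}\big)\,\mu'\le\mu_i.$$

In all remaining cases, draw $\sigma$ from the normalized remainder of $\mu_i$. Both marginals are as required, and

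$$\Pr[\sigma\in C\mid\mathbf Z]\ge z-ze^{-zT_i/\Gamma}\ge z-\Gamma/T_i\ge z-e^{-N\tau/2}.$$

Finally, $Ez\ge\Pr[\ln(\mu_i(\sigma)/\nu_i(\sigma))\le\ln\Gamma]$. The logarithm on the left is a sum of $N$ i.i.d. terms of mean $I_i$, so $Ez\to1$ by the law of large numbers. This proves the claim.

**Step 2: building a stream from sets.** Let $m=\lfloor\min_iH_i/T_i\rfloor$. The players draw $\mathbf Z$ from their shared coins. Then, independently for each $j\le m$ given $\mathbf Z$, they draw:

- columns $\sigma_{1j},\dots,\sigma_{Kj}$ whose $n$-th entries jointly have law $P(\mathbf S\in\cdot\mid\mathbf U^{(n)},Y^{(n)})$, independently over $n$;
- for each $i$, a list $C_{ij}$ from the coupling of Step 1, conditioned on $\mathbf Z$ and $\sigma_{ij}$.

The second draw is legitimate because $\sigma_{ij}$ has law $\mu_i$ given $\mathbf Z$.

Player $i$ forms its pool from the lists $C_{ij}$ with $j\in A_i$, padded with constant columns to size $H_i$. The labels are the $Y^{(n)}$. The players run the learning protocol on this stream with fresh coins. This costs at most $KBN$ bits, and all players learn the number of mistakes.

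**Step 3: disjoint sets.** Each index $j$ is used by at most one player. Given $\mathbf Z$, the lists in use are therefore independent, with laws $\nu_i^{\otimes T_i}$. Hence the stream has the same law as one in which

$$\mathbf x_i^{(n)}=\psi_i\big(U_i^{(n)},\xi_i^{(n)}\big),$$

where the variables $\xi_i^{(n)}$ are independent of each other and of $\mathbf Z$.

Fix these variables, the coins of the protocol, and the first $n-1$ entries of $\mathbf Z$. By closure under local preprocessing, the prediction in slot $n$ is $g(\mathbf U^{(n)})$ for some $g\in\Pi$. The pair $(\mathbf U^{(n)},Y^{(n)})$ still has its law under $P$. So the expected fraction of mistakes is at least $v$.

**Step 4: a common element $j$.** For $N\ge N_0$, with probability at least $1-\tau/2$, both of the following hold:

- $\sigma_{ij}\in C_{ij}$ for every $i$;
- the columns $\sigma_{1j},\dots,\sigma_{Kj}$, aggregated by $F$, make at most $(1+\tau)N\eta$ mistakes.

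The second statement follows from the law of large numbers if $\eta>0$, and holds almost surely if $\eta=0$. On this event $L_F\le(1+\tau)N\eta$.

Suppose that the conclusion of the lemma fails. Then the expected fraction of mistakes is at most $(v-\tau)+\tau/2=v-\tau/2$. By Hoeffding's inequality, averaging over $R=O(\tau^{-2})$ independent repetitions distinguishes this case from that of Step 3 with error at most $1/3$. Hence $RKBN\ge c_Km$.

For $c\le1$, the hypothesis gives $m\ge BN/(2c)$. This is a contradiction once $c<c_K/(2RK)$. ∎

## Appendix C: Proof of Theorem 1

**Upper bound.** Fix an admissible pair and $\delta$. Since $B\to\infty$, DPW is eventually a $B$-bit protocol. Lemma 2 gives

$$\limsup M_F^*/t\le\frac{\rho\beta+\boldsymbol\lambda\cdot\mathbf r}{1-2\delta}.$$

Let $\delta\to0$ and take the infimum over admissible pairs.

**Duality.** For $\beta\ge0$ and $\mathbf r\ge0$, let $\bar V(\beta,\mathbf r)$ be the supremum of $\sum_k\omega_kv(P_k)$ over finite families of weights $\omega_k>0$ and test distributions $P_k$ such that

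$$\sum_k\omega_k\eta(P_k)\le\beta,\qquad\sum_k\omega_kI_i(P_k)\le r_i\quad\text{for all }i.\tag{3}$$

The empty family is allowed. The function $\bar V$ is nondecreasing, positively homogeneous and superadditive, and hence concave.

We show that $\bar V(\beta,\mathbf r)\ge V_F(\beta,\mathbf r)$ when all $r_i>0$. We may assume that $\bar V(\beta,\mathbf r)$ is finite.

Suppose first that $\beta>0$. Monotonicity and homogeneity make $\bar V$ finite on the whole orthant. At the interior point $(\beta,\mathbf r)$ it has a supergradient $(\rho,\boldsymbol\lambda)$, which is nonnegative by monotonicity. By homogeneity,

$$\bar V(\beta',\mathbf r')\le\rho\beta'+\boldsymbol\lambda\cdot\mathbf r'$$

on the orthant, with equality at $(\beta,\mathbf r)$. Every $P$ satisfies $v(P)\le\bar V(\eta(P),(I_i(P))_i)$. So $(\rho,\boldsymbol\lambda)$ is admissible, and the inequality follows.

If $\beta=0$, apply the same argument to $\bar V(0,\cdot)$ and take $\rho=\infty$.

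**Lower bound.** Let $r_i'=r_i-b$ and $\gamma=\min_ir_i'>0$. Take a nonempty family that satisfies (3) for $(\beta,\mathbf r')$, and put $\omega=\sum_k\omega_k$.

Form an extended test distribution $P$ by choosing $k$ with probability $\omega_k/\omega$, setting every $U_i$ equal to $k$, and drawing $(\mathbf S,Y)$ from $P_k$. For $\Pi_{\rm all}$, the quantities $v(P),\eta(P),I_i(P)$ are the corresponding weighted averages.

Fix $\epsilon\in(0,1)$, and set

$$\tau=\min\{\epsilon,\ \epsilon\gamma/(2\omega)\},\qquad N=\lfloor(1-\epsilon)\omega t\rfloor.$$

Then $(1+\tau)N\eta(P)\le\beta t$, and

$$\ln T_i\le(1-\epsilon)r_i't+\epsilon\gamma t/2+1\le r_i't-\epsilon\gamma t/2+1.$$

Thus $H_i/T_i\ge e^{(b+\epsilon\gamma/2-o(1))t}$, whereas $BN\le e^{(b+o(1))t}$. Lemma 3 applies for large $t$ and gives

$$\liminf M_F^*/t\ge(1-\epsilon)\Big(\sum_k\omega_kv(P_k)-\omega\tau\Big).$$

Let $\epsilon\to0$ and take the supremum over families. The lower limit is at least $\bar V(\beta,\mathbf r')\ge V_F(\beta,\mathbf r')$. The case $b=0$ matches the upper bound. ∎

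## Appendix D: Proof of Theorem 2

**Admissibility.** Let $f(\mathbf s)=w_0+\sum_iw_is_i$, so that $Ff\ge1$ and $|f|\le W$. Take $P$ with $v=v(P)>0$, and define

$$\eta_\pm=P(F(\mathbf S)\ne Y\mid Y=\pm1),\qquad d_i=E[S_i|Y=1]-E[S_i|Y=-1].$$

For each sign we have $E[Yf\mid Y=\pm1]\ge1-(W+1)\eta_\pm$. Adding the two inequalities gives

$$\sum_iw_id_i\ge2-(W+1)(\eta_++\eta_-).$$

Multiply by $v/2$ and use $v(\eta_++\eta_-)\le\eta(P)$ to obtain

$$v\le\rho^*\eta(P)+\sum_i|w_i|\frac{v|d_i|}2.$$

Pinsker's inequality gives $I_i(P)\ge\frac12P(Y=1)P(Y=-1)d_i^2\ge vd_i^2/4$. By the inequality of arithmetic and geometric means,

$$\frac{v|d_i|}2\le\frac{\epsilon v}W+\frac{Wvd_i^2}{16\epsilon}\le\frac{\epsilon v}W+\frac{W I_i(P)}{4\epsilon}.$$

Hence $(1-\epsilon)v\le\rho^*\eta(P)+\frac W{4\epsilon}\sum_i|w_i|I_i(P)$, as required. The choice $\epsilon=1/2$ gives $\kappa(F)\le W^2$.

**A distribution with no local information.** We claim that there are distributions $P_+,P_-$ on $\{-1,1\}^K$ with the same mean vector and

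$$P_+(F=-1)+P_-(F=1)\le1/\rho^*,\tag{4}$$

where $1/\infty=0$. By linear programming duality, the minimum of the left side is the maximum, over linear functions $f$, of

$$\min_{\mathbf s}\big[\mathbb 1\{F=-1\}+f\big]+\min_{\mathbf s}\big[\mathbb 1\{F=1\}-f\big].$$

Let $a_\pm$ and $b_\pm$ be the minimum and maximum of $f$ on $F^{-1}(\pm1)$. Put $\Delta=a_+-b_-$ and $\mu=\max\{a_+-a_-,\,b_+-b_-\}$. The dual objective equals

$$\Delta-(a_+-a_--1)^+-(b_+-b_--1)^+\le\Delta-(\mu-1)^+.$$

If $\Delta\le0$, this is at most $0$. If $\Delta>0$, the affine function $f'=(2f-a_+-b_-)/\Delta$ satisfies $Ff'\ge1$. The sum of its absolute coefficients is $\max|f'|=2\mu/\Delta-1$, so $\mu\ge\rho^*\Delta$. Since $\rho^*\ge1$, the objective is at most $\Delta-(\rho^*\Delta-1)^+\le1/\rho^*$. This proves (4).

**Part (b).** Let $Y$ be uniform and $\mathbf S\sim P_Y$. Then $v=1/2$ and $\eta\le1/(2\rho^*)$. Equal means give $I_i=0$ for all $i$. Lemma 3 applies with $N=\lfloor c'H/B\rfloor$ for a suitable $c'>0$, and yields a stream with

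$$M-\rho L_F\ge N\Big(\frac12-\tau-\frac{(1+\tau)\rho}{2\rho^*}\Big).$$

The bracket is positive for small $\tau$. If $W(F)=\infty$, then $\eta=0$. In that case $L_F=0$, and this test distribution violates (1) for every pair.

**Lower bound on $\kappa(F)$.** Move the misclassified mass of each $P_y$ to any point of $F^{-1}(y)$. Now $\eta=0$, and by (4) the two conditional laws of $S_i$ are within total variation distance $1/\rho^*$. Such a channel can be simulated from an erasure channel that reveals $Y$ with probability $1/\rho^*$. So $I_i\le(\ln2)/\rho^*$. Admissibility then forces $\Lambda\ge\rho^*/(2\ln2)=(W+1)/(4\ln2)$. ∎

## Appendix E: Proof of Theorem 4

**Lower bound.** The duality argument of Appendix C applies unchanged to extended test distributions. When mixing a family $(\omega_k,P_k)$, give learner $i$ the side information $(k,U_i)$. Then $\eta$ and $I_i$ are again weighted averages. Fixing $k$ is a local preprocessing, so $v$ is at least the weighted average. The rest of the argument is the same. Its streams have length $O(t)$, which is eventually below the horizon.

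**Upper bound.** Fix a $\Pi$-admissible pair, and use the messages $u_i$ and distributions $q_{u}$ of DPW with $Q=N$. A *strategy* consists of a distribution $\chi$ on the finitely many $g\in\Pi$ with domain $\{0,\dots,N\}^K$, together with positive conditional distributions $\varphi_i(\cdot|\mathbf u,y)$. Define

$$G_{\mathbf u,\mathbf s,y}=\Pr_{g\sim\chi}[g(\mathbf u)\ne y]-\rho\,\mathbb 1\{F(\mathbf s)\ne y\}-\sum_i\lambda_i\ln\frac{\varphi_i(s_i|\mathbf u,y)}{q_{u_i}(s_i)}.$$

If $\rho=\infty$, consider only triples with $F(\mathbf s)=y$. The function $G$ is convex in the strategy. Against a distribution $P$ of $(\mathbf u,\mathbf s,y)$, the best $\chi$ has error $v(P)$, and

$$\sup_{\varphi_i}E\ln\frac{\varphi_i(S_i|\mathbf U,Y)}{q_{U_i}(S_i)}=I_i(P)+E\,D(P_{S_i|U_i}\|q_{U_i})\ge I_i(P).$$

As in Lemma 1, some strategy has $G\le1/N$ everywhere.

In each slot, draw a fresh $g\sim\chi$ and predict $g(\mathbf u)$. Since $u_i$ is computed locally, this respects $\Pi$. Once $\mathbf u$ and $y$ are public, learner $i$ multiplies $\pi_i(h)$ by $\varphi_i(h(\mathbf x_i)|\mathbf u,y)/q_{u_i}(h(\mathbf x_i))$ and normalizes. The weights do not depend on the draws of $g$.

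Each normalizing constant is at most $1+2/N$. Summing the changes of the potential $\Phi$ of Appendix A over at most $N$ slots gives

$$M\le\rho L_F+\sum_i\lambda_i\ln H_i+1+2\Lambda.$$

Divide by $t$ and take the infimum over pairs. ∎

## Appendix F: Proof of Theorem 5

**Part (a).** After reordering the learners and negating some pools, $F(\mathbf s)=o_j$, where $j$ is the first index with $s_j=1$, or $j=K+1$ if there is none.

Let $\theta_i=8^{i-K-1}$. Then $\sum_{i<j}\theta_i\le\theta_j/7$ and $\sum_{i\le K}\theta_i\le1/7$. Learner $i$ keeps a distribution $\pi_i$, initially uniform, and computes $a_i$ as in DPW. It sends $z_i=1$ if $a_i\ge\theta_i$, and $z_i=-1$ otherwise. The prediction is $F(\mathbf z)=o_j$, where $j$ is the first index with $z_j=1$, or $K+1$.

Weights change only after a mistake. Each learner $i<j$ then doubles the weights of its classifiers that output $1$. If $j\le K$, learner $j$ multiplies the weights of such classifiers by $2/3$. The normalizing constants are $1+a_i\le e^{\theta_i}$ for $i<j$, and $1-a_j/3\le e^{-\theta_j/3}$ for $j$.

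Let $\Phi=\sum_i\ln\pi_i(h_i)$ for the benchmark classifiers, and let $\mathbf s$ be their votes. After a mistake there are three cases.

- The benchmark is right and $s_i=1$ for some $i<j$. Then $\Delta\Phi\ge\ln2+\ln(2/3)-1/7>1/8$.
- The benchmark is right and $s_i=-1$ for all $i<j$. Since $F(\mathbf s)\ne o_j$, we have $j\le K$ and $s_j=-1$. Then $\Delta\Phi\ge\theta_j/3-\theta_j/7\ge8^{-K}/6$.
- The benchmark is wrong. Then $\Delta\Phi\ge\ln(2/3)-1/7\ge8^{-K}/6-1$.

The total increase of $\Phi$ is at most $\sum_i\ln H_i$. Hence $8^{-K}M/6-L_F\le\sum_i\ln H_i$.

**Part (b).** Let $Y$ be uniform, and let $\mathbf S,\mathbf S'$ be independent and uniform on $F^{-1}(Y)$. Put $\mathbf U=(\mathbf S+\mathbf S')/2$.

Given $(\mathbf U,Y)$, the vote $S_i$ equals $U_i$ if $U_i\ne0$. If $U_i=0$ it is uniform, by the symmetry that exchanges $\mathbf S$ and $\mathbf S'$. So $I_i=0$ for all $i$, and $\eta=0$. If $v>0$ for $\Pi_1$, Lemma 3 with $\tau=v/2$ proves the claim. It remains to show that $v=0$ forces $F$ to be a decision list.

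Suppose that $G(\psi_1(U_1),\dots,\psi_K(U_K))=Y$ almost surely. Every vertex of the cube occurs as a value of $\mathbf U$, so this function equals $F$ on the vertices. If $\psi_i(1)=\psi_i(-1)$, then $F$ ignores coordinate $i$. We fix such coordinates to $1$ and drop them.

For each other coordinate, $\psi_i(0)$ equals $\psi_i(1)$ or $\psi_i(-1)$. After negating coordinates, assume $\psi_i(0)=\psi_i(1)$. Then $(\mathbf s+\mathbf s')/2$ produces the same messages as the coordinatewise maximum $\mathbf s\vee\mathbf s'$. Consequently, both $F^{-1}(1)$ and $F^{-1}(-1)$ are closed under $\vee$.

Let $o=F(1,\dots,1)$. If $F$ is not constant, the maximum of all points of $F^{-1}(-o)$ lies in $F^{-1}(-o)$. It therefore has some coordinate $i$ equal to $-1$. Thus $s_i=1$ implies $F(\mathbf s)=o$. The restriction to $s_i=-1$ has the same closure property, so by induction $F$ is a decision list. ∎

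## Appendix G: Proof of Theorem 6

**Part (a).** The lower bound follows from Theorem 1 applied to each $F$. If the maximum is finite, run one copy of DPW for each $F\in\mathcal F$. This takes a constant number of bits.

Combine the copies with Hedge [26], using their mistake probabilities as losses. These are public once the label is known. With learning rate $\epsilon$, the expected loss of Hedge is at most $(\epsilon M_F+\ln|\mathcal F|)/(1-e^{-\epsilon})$, where $M_F$ is the loss of any one copy. Divide by $t$, let $t\to\infty$, and then let $\epsilon\to0$ and optimize the parameters of the copies.

**Part (b).** Let $\mathcal G_i$ consist of the classifiers of $\mathcal H_i$, their negations and the two constants, and put $\alpha=\delta/(KW)$. Learner $i$ keeps a distribution $\pi_i$ on $\mathcal G_i$, initially uniform. It broadcasts $m_i=E_{g\sim\pi_i}g(\mathbf x_i)$, rounded to within $\alpha/2$. Let $z$ be $W$ times the sum of the messages.

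Predict $1$ with probability $\frac12+\frac z{2(1-\delta)}$, clipped to $[0,1]$. If $yz<1-\delta$, multiply every $\pi_i(g)$ by $e^{\alpha yg(\mathbf x_i)}$ and normalize.

All sums over time below range over the $N'$ slots with an update. The other slots have no mistakes, so

$$2(1-\delta)M\le\sum(1-\delta-yz).$$

By Hoeffding's lemma, the logarithm of each normalizing constant is at most $\alpha ym_i+\alpha^2/2$. Telescoping gives, for every $g_i$ in the convex hull of $\mathcal G_i$,

$$\sum ym_i\ge\sum yg_i(\mathbf x_i)-\frac{\ln(2H_i+2)}\alpha-\frac{\alpha N'}2.$$

Let $\mathbf w$ attain $W(F)\le W$, and let $h_1,\dots,h_K$ attain $L_F$. Choose $g_1=(w_0+w_1h_1)/W$ and $g_i=w_ih_i/W$ for $i\ge2$. With $f=w_0+\sum_iw_ih_i$, and including the rounding errors,

$$\sum yz\ge\sum yf-\delta N'-\frac{KW^2}\delta\sum_i\ln(2H_i+2).$$

Finally, $1-yf\le0$ when the benchmark is right, and $1-yf\le W+1$ always. Substituting proves the bound. ∎
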